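\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mom}[1]{[\![#1]\!]}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\title{The Order Barrier for A-Stable Probabilistic Multistep Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An A-stable linear multistep method has order at most two, and additive noise does not change this. We study probabilistic integrators that draw the multistep formula itself, independently at each step, from a finite list of implicit formulas. We determine the highest order compatible with A-stability in $L^r$ for every $0<r\le\infty$. For $r=\infty$ it is two. For $1\le r<\infty$ it is exactly $2m$, where $m$ is the number of distinct implicit coefficients in the list. For $r<1$ there is no barrier, even when $m=1$. Moreover, a biased coin and two formulas suffice for almost-sure A-stability at any order. Each step requires one implicit solve. For $2/3\le r\le2$, our integrators converge in $L^r$ at full order to smooth solutions of systems with a constant dissipative linear part and a Lipschitz non-linearity, uniformly in stiffness and dimension. The step-size is constant and the formulas have long memories; we make no claim about their efficiency.
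\end{abstract}

\section{Setting, motivation and background}

A probabilistic integrator for the initial value problem $\dot x=f(t,x)$ in $\mathbb R^d$ returns a random sequence $Z_n$ approximating $x(t_n)$ on a grid of step-size $h$. \citet{conrad} obtain such a sequence by perturbing a one-step method, and \citet{teymur16} do the same for Adams--Bashforth methods. \citet{teymur18} give an implicit construction, in which $Z_n$ is drawn from a density that penalises the residual of an Adams--Moulton formula.

The usual reason to pay for an implicit step is stability at step-sizes far larger than the fastest time scale of the problem. The theorem of \citet{teymur18} does not reach this regime, since it bounds $h$ in terms of the Lipschitz constant of $f$. There is also a structural obstacle. For linear $f$ their step is the deterministic one plus Gaussian noise. Two runs with the same noise then differ by a solution of the deterministic recursion, so the integrator inherits every instability of that recursion. We ask whether randomness, used differently, can reconcile high order with unconditional stability in a multistep method.

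\subsection{Order barriers}

\citet{dahlquist} proved that an A-stable linear multistep method has order at most two. The Daniel--Moore conjecture, proved by \citet{whn}, extends this: an A-stable method whose characteristic equation has $m$ poles has order at most $2m$. Thus implicit Runge--Kutta methods reach high order by using more implicit stages. Another classical device is to cycle through several multistep formulas in a fixed sequence. \citet{donelson} introduced it, and \citet{tischer}, among others, constructed particular cycles for stiff problems.

\subsection{Randomised methods and their stability}

For a random recursion, stability depends on the mode of convergence \citep{higham}. \citet{bochacik} exhibit randomised Runge--Kutta schemes of order up to $3/2$ that are A-stable almost surely but not in mean square. They propose $L^r$-stability and higher orders as topics for further study. \citet{eisenmann} give a two-stage scheme of order $5/2$ whose realisations are all algebraically stable. \citet{zhu} construct randomised Adams methods of every order, and the A-stable variants they identify have order at most $5/2$. These methods evaluate $f$ at random off-grid points in order to cope with low regularity. They lie outside the class studied here, as do the random step-size methods of \citet{abdulle}.

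In those works, stability is a property to be retained in spite of the randomisation. Here the randomisation produces it: above order two, none of our formulas is A-stable by itself. That multiplicative noise can stabilise a linear system is well known \citep{arnold,khasminskii}. Our contribution is to show that it can do so on the whole left half-plane while every realisation satisfies high-order accuracy conditions, and to find exactly when this is possible.

\section{Drawing the formula at random}

Take finitely many real $k$-step formulas, indexed by $\iota=0,\dots,\ell$, and probabilities $\pi_\iota>0$ summing to one. None of these depends on $h$ or $f$. Let $I_1,I_2,\dots$ be independent with law $\pi$. Given $Z_{1-k},\dots,Z_0$, the \emph{integrator} advances by solving
\begin{equation}\label{method}
\sum_{j=0}^k\alpha_{I_n,j}Z_{n-j}-h\sum_{j=0}^k\beta_{I_n,j}f(t_{n-j},Z_{n-j})=\xi_n ,
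\end{equation}
where $t_n=(n+k-1)h$, $\alpha_{\iota,0}=1$ and $\beta_\iota:=\beta_{\iota,0}>0$. The optional perturbations $\xi_n$ are centred, and independent of each other and of the $I_n$. With one Adams--Moulton formula, Gaussian $\xi_n$ and affine $f$, this is the step of \citet{teymur18}.

We call $\beta_\iota$ the \emph{implicit coefficient} of formula $\iota$, and write $m$ for the number of distinct implicit coefficients. On a linear problem with constant coefficients, $m$ is the number of matrices to be factorised. The integrator has \emph{order $p$} if every one of its formulas does, that is,
\[
\sum_{j=0}^k(\alpha_{\iota,j}-z\beta_{\iota,j})e^{-jz}=O(z^{p+1})\qquad\text{for all }\iota .
\]

For $\dot x=\lambda x$ and $\xi_n=0$, formula $\iota$ multiplies the vector of the last $k$ values by a companion matrix $M_\iota(z)$, where $z=h\lambda$. Put $\Pi_n(z)=M_{I_n}(z)\cdots M_{I_1}(z)$. For $0<r<\infty$, the integrator is \emph{A-stable in $L^r$} if
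\[
\sup_{\Re z\le0}\ \sup_{n\ge1}\ \E\|\Pi_n(z)\|^r<\infty .
\]
For $r=\infty$ we require a uniform bound on all realisations of $\|\Pi_n(z)\|$. The integrator is \emph{almost surely A-stable} if, for each $z$ with $\Re z<0$, $\Pi_n(z)\to0$ with probability one.

\subsection{Stability and attainable order}

The following is our main result. All proofs are in the appendices.

\begin{theorem}\label{main}
For integrators of the form \eqref{method}, with no restriction on the number of steps $k$, the following statements hold.
\begin{enumerate}
\item[(i)] Let $0<r<1$. For every $p$ there is an integrator of order $p$ that is A-stable in $L^r$ and has all its implicit coefficients equal to $1$.
\item[(ii)] Let $1\le r<\infty$. An integrator with $m$ distinct implicit coefficients that is A-stable in $L^r$ has order at most $2m$. For every $m\ge1$, this bound is attained by an integrator with $m$ formulas.
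\item[(iii)] The highest order of an integrator that is A-stable in $L^\infty$ is two.
\item[(iv)] For every $p$ there is an almost surely A-stable integrator of order $p$ with two formulas, both having implicit coefficient $1$. It is A-stable in $L^r$ for some $r>0$.
\end{enumerate}
\end{theorem}

In particular, mean-square A-stability is available at every order with one implicit solve per step. The bound in (ii) is not an artefact of requiring each formula to be accurate. We also show that a consistent integrator that is A-stable in $L^1$ cannot have bias $o(h^{2m})$ uniformly on $[0,1]$ for the problem $\dot x=-x$, $x(0)=1$.

\subsection{Construction of the formulas}\label{construction}

Our starting point is backward Euler, which has a surplus of damping. We raise its order by adding a linear combination of past values, in the spirit of the time filters of \citet{guzel}. This combination is spread over a time scale of $L$ steps, with $L$ large, so that it disturbs stability only when $z=O(1/L)$. Roughly once in $L^2$ steps we use a different formula, chosen to repair the damage there.

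A \emph{filter} is a function $\chi(s)=\int_{[0,\infty)}e^{-ts}\,\lambda_\chi(\mathrm dt)$, where $\lambda_\chi$ is a real signed measure with $\int e^{\delta t}\dd|\lambda_\chi|<\infty$ for some $\delta>0$. Real rational functions of $s$, or of $e^{-s}$, are filters if they are bounded on $\Re s\ge0$.

Fix an even $p\ge2$, and call a function \emph{flat} if it is $O(s^{p+1})$ at $s=0$. A \emph{design} consists of a filter $\psi$, weights $w_1,\dots,w_\ell>0$, and functions
\[
g_\iota(s)=\frac{a_\iota}{1-b_\iota s}+\chi_\iota(s)-1,\qquad a_\iota\in\mathbb R,\quad b_\iota\ge0,\quad \chi_\iota\text{ a filter},
\]
such that $s^2/2+\psi(s)$ and all the $g_\iota$ are flat.

For a large integer $L$, put $k=\lfloor L^{3/2}\rfloor$, $a_0=\beta_0=1$, and
\[
\beta_\iota=1+b_\iota L,\qquad \pi_\iota=w_\iota L^{-2}\quad(\iota\ge1),\qquad \pi_0=1-\sum_{\iota\ge1}\pi_\iota .
\]
Writing $F_n=f(t_n,Z_n)$, formula $\iota$ is
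\begin{equation}\label{formula}
Z_n-\sum_{j=1}^kT_{\iota,j}Z_{n-j}-a_\iota Z_{n-1}=h\beta_\iota\Big(F_n-\sum_{j=1}^kT_{\iota,j}F_{n-j}\Big).
\end{equation}
With $T_\iota(q)=\sum_jT_{\iota,j}q^j$, define its symbol by
\[
C_\iota(q,z)=\frac{a_\iota q}{1-\beta_\iota z}+T_\iota(q).
\]
On the test equation, $Z_n$ is the combination of the $Z_{n-j}$ whose weights are the coefficients of $q^j$ in $C_\iota$. The formula has order $p$ exactly when $C_\iota(e^{-z},z)-1$ is flat.

To specify the $T_\iota$, discretise a filter as $\chi^{[L]}(q)=\sum_{j=1}^k\lambda_\chi\big([\frac{j-1}L,\frac jL)\big)q^j$, and set
\begin{equation}\label{T}
T_0(q)=L^{-2}\Big(\psi^{[L]}(q)+\sum_{l=1}^{p+1}\epsilon_{0,l}\,q^{lL}\Big),\qquad
T_\iota(q)=\chi_\iota^{[L]}(q)+\sum_{l=1}^{p+1}\epsilon_{\iota,l}\,q^{lL}\quad(\iota\ge1).
\end{equation}
The conditions for order $p$ are Vandermonde systems, which determine the $\epsilon_{\iota,l}$ uniquely.

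Stability turns out to be governed by one real function. Define
\[
\phi(s)=\frac{s^2}2+\psi(s)+\sum_{\iota\ge1}w_\iota g_\iota(s),\qquad D_r(g)=|1+g|^r-1-r\Re g,
\]
and, for real $u$,
\begin{align}
U_r(u)&=-\frac{u^2}2+\Re\psi(\ii u)+\frac1r\sum_{\iota\ge1}w_\iota\big(|1+g_\iota(\ii u)|^r-1\big)\label{U1}\\
&=\Re\phi(\ii u)+\frac1r\sum_{\iota\ge1}w_\iota D_r(g_\iota(\ii u)).\label{U2}
\end{align}
The design is \emph{$r$-admissible} if on each bounded interval $U_r(u)\le-cu^{p+2}$ for some $c>0$.

\begin{proposition}
Let $0<r<\infty$ and fix an $r$-admissible design. For every sufficiently large $L$, the integrator \eqref{formula} has the following properties.
\begin{enumerate}
\item[(a)] There are $C,c>0$ such that $\E\|\Pi_n(\ii y)\|^r\le C\exp(-cn\min\{1,y^{p+2}\})$ for all $y\in\mathbb R\cup\{\infty\}$ and all $n$.
\item[(b)] There are $y_0>0$ and norms $N_y$ on $\mathbb C^k$, continuous in $y\in[-y_0,y_0]$, such that $\E N_y(M_{I_1}(\ii y)X)^2\le N_y(X)^2$ for all $X$.
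\item[(c)] It is A-stable in $L^r$ and almost surely A-stable.
\end{enumerate}
\end{proposition}

Formula \eqref{U2} explains the threshold in Theorem \ref{main}. Suppose that $p\ge4$ and all $b_\iota=0$. Then $\phi(s)/s^4$ is analytic on $\Re s\ge0$ and is $O(s^{-2})$ there at infinity, so $\int\Re\phi(\ii u)u^{-4}\dd u=0$. Damping at some frequencies must therefore be paid for by growth at others. One way out is to give $\phi$ poles in the right half-plane, each of which costs a new implicit coefficient. The other is to use negative values of $D_r$, and these exist precisely when $r<1$.

\subsection{Extension to stiff systems}

Scalar stability carries over to non-linear systems, with no order reduction. We allow residual noise of variance $O(h^{2p+1})$, the scale used by \citet{teymur18} for a method of order $p$.

\begin{theorem}\label{stiff}
Let $2/3\le r\le2$, and fix an integrator of order $p$ given by the Proposition for this $r$. Let $f(t,x)=\mathsf Ax+f_0(t,x)$, where $x^T\mathsf Ax\le0$ for all $x\in\mathbb R^d$ and $f_0$ is $K$-Lipschitz in $x$. Assume that the solution lies in $C^{p+1}[0,t_*]$ with $\|x^{(p+1)}\|\le K$, that the starting values are deterministic with errors at most $Kh^p$, and that $\E\|\xi_n\|^2\le Kh^{2p+1}$. Then for $h\le h_0$ the steps \eqref{method} are uniquely solvable, and
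\[
\max_{t_n\le t_*}\big(\E\|Z_n-x(t_n)\|^r\big)^{1/r}\le Ch^p .
\]
The constants $h_0>0$ and $C$ depend only on the integrator, $r$, $K$ and $t_*$, and not on $\mathsf A$ or $d$. When $\mathsf A=0$, the bound holds in mean square for every integrator given by the Proposition, whatever the exponent of its design.
\end{theorem}

\section{A fourth-order example}

We illustrate the construction with $p=4$, $r=2$ and two formulas. Take $w_1=2$ and
\[
\phi(s)=\frac{s^5(s+2)}{2(s+1)^3(s-1)},\qquad g_1(s)=\frac{-3s^5}{(1-s)(1+s)^5},\qquad \psi=\phi-\frac{s^2}2-2g_1 .
\]
Here $a_1=-3/32$ and $b_1=1$. Both $\phi$ and $2g_1$ have residue $3/16$ at $s=1$, and $\phi-s^2/2$ is bounded at infinity, so $\psi$ is a filter. Since $D_2(g)=|g|^2$,
\[
U_2(u)=-\frac{u^6}{2(1+u^2)^3}\Big(u^2+3-\frac{18u^4}{(1+u^2)^3}\Big)\le-\frac{u^6}{6(1+u^2)^3},
\]
where we used $u^4/(1+u^2)^3\le4/27$. The design is therefore $2$-admissible.

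The resulting integrator uses a fourth-order formula with implicit coefficient $1+L$ with probability $2/L^2$. Otherwise it uses a fourth-order formula with implicit coefficient $1$. By Dahlquist's theorem neither is A-stable. For large $L$ their mixture is A-stable in mean square, and no mixture of two formulas with that property has higher order.

\section{Conclusions and open questions}

For randomly drawn multistep formulas, the second Dahlquist barrier depends on how stability is measured. It stays at two in $L^\infty$, moves to $2m$ for $1\le r<\infty$, and disappears for $r<1$. The last gain has a statistical price. An integrator of order above $2m$ is not A-stable in $L^1$, which suggests summarising its output by quantiles rather than by means and variances.

These are existence and impossibility results. The designs for $r<1$ come from a separation argument, we have not estimated how large $L$ must be, and the error constants may be very large. Finding the smallest $k$ for given $p$ and $r$ is the natural next problem. We have also not addressed variable step-sizes, or the calibration of $\xi_n$ to the actual error.

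\section*{Appendix A -- Proof of the Proposition}

Write $z=s/L$, and $s=\ii u$ on the imaginary axis. Until $L$ is fixed in Step 6, constants are independent of $L$ and $u$, and $o(\cdot)$ refers to $L\to\infty$, uniformly in the other variables. We use repeatedly that $L\ll k\ll L^2$.

\paragraph{Step 1: the coefficients.}
Choose one $\delta$ for all the filters in the design. Since $k/L\to\infty$, we have $\chi^{[L]}(e^{-s/L})\to\chi(s)$ locally uniformly on $\Re s>-\delta$. The order conditions require the Taylor polynomials of degree $p$ of $L^2T_0(e^{-s/L})$ and $T_\iota(e^{-s/L})$ to equal those of
\[
L^2\Big(1-\frac{e^{-s/L}}{1-s/L}\Big)\qquad\text{and}\qquad 1-\frac{a_\iota e^{-s/L}}{1-\beta_\iota s/L},
\]
respectively. These converge to the Taylor polynomials of $-s^2/2$ and $1-a_\iota/(1-b_\iota s)$, which by flatness are those of $\psi$ and $\chi_\iota$. The Vandermonde matrix for the $\epsilon_{\iota,l}$ in \eqref{T} does not depend on $L$, so $\epsilon_{\iota,l}\to0$. Hence, for $\iota\ge1$,
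\begin{equation}\label{conv}
L^2T_0(e^{-s/L})\to\psi(s),\qquad T_\iota(e^{-s/L})\to\chi_\iota(s)
\end{equation}
locally uniformly on $\Re s>-\delta$, and
\begin{equation}\label{l1}
\sum_j|T_{0,j}|\le K_0L^{-2},\qquad \sum_j|T_{\iota,j}|\le K_0
\end{equation}
for a constant $K_0$.

\paragraph{Step 2: high frequencies.}
Let $K_1=\max_{\iota\ge0}|a_\iota|+2K_0$, and fix $\Lambda$ with $r\Lambda>K_1^r\sum_\iota w_\iota+2$. Put $\theta=1-\Lambda L^{-2}$, and give the state $(Z_n,\dots,Z_{n-k+1})$ the norm $\max_{0\le j<k}\theta^j|Z_{n-j}|$. For large $L$ we have $\theta^{-k}\le2$. By \eqref{l1}, a formula with $\iota\ge1$ multiplies this norm by at most $K_1$, and formula $0$ multiplies it by at most
\[
\max\big\{\theta,\ |1-\ii u/L|^{-1}+2K_0L^{-2}\big\}.
\]
Let $u_*=2(\Lambda+2K_0)^{1/2}$. If $|u|\ge u_*$ and $L\ge u_*$, then $|1-\ii u/L|^{-1}\le1-u_*^2/(4L^2)$, so this maximum is $\theta$. For large $L$, each step therefore multiplies the expected $r$th power of the norm by at most
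\begin{equation}\label{high}
\theta^r+K_1^rL^{-2}\sum_\iota w_\iota\le1-L^{-2}.
\end{equation}
This includes $u=\infty$. From now on $|u|\le u_*$, and we write $\gamma=|u|^{p+1}$.

\paragraph{Step 3: the principal root of the mean recursion.}
Take a thin rectangle $\Omega$, symmetric about both axes, containing $\ii[-u_*,u_*]$ in its interior. Choose it so that its closure lies in $|\Re s|<\delta$ and avoids the points $1/b_\iota$. By \eqref{conv},
\[
\Phi_L(s,\tau):=L^2\Big(\sum_\iota\pi_\iota C_\iota\big(e^{-s/L-\tau/L^2},s/L\big)-1\Big)\longrightarrow\phi(s)-\tau
\]
uniformly for $s\in\overline\Omega$ and $|\tau|\le1+\sup_\Omega|\phi|$. By Rouch\'e's theorem, for large $L$ there is exactly one zero $\tau_L(s)$ in this disc. It is simple, analytic in $s$, real for real $s$, and converges uniformly to $\phi(s)$. The order conditions make $\Phi_L(s,0)$ flat, so $\tau_L$ is flat.

By the maximum principle, $(\tau_L-\phi)/s^{p+1}\to0$ uniformly on $\Omega$. Its derivative then tends to zero uniformly on $\ii[-u_*,u_*]$. Its value at $0$ is real, whereas $(\ii u)^{p+1}$ is imaginary because $p$ is even. Thus
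\begin{equation}\label{root}
\Re\tau_L(\ii u)=\Re\phi(\ii u)+o(1)\,u^{p+2}.
\end{equation}
Put $q=e^{-s/L-\tau_L(s)/L^2}$. For $\iota\ge1$, the function $C_\iota(q,s/L)-1$ is flat and converges uniformly to $g_\iota$. The maximum principle again gives
\begin{equation}\label{kickvalue}
C_\iota(q,\ii u/L)-1=g_\iota(\ii u)+o(1)\gamma,\qquad |g_\iota(\ii u)|\le C\gamma .
\end{equation}

\paragraph{Step 4: amplitude and roughness.}
Fix $u$ and abbreviate $g_\iota=g_\iota(\ii u)$. Note that $|q|^k\to1$. In the variables $W_n=q^nZ_n$, formula $\iota$ reads $W_n=\sum_{j=1}^kc_{\iota,j}W_{n-j}$, where $\sum_jc_{\iota,j}=C_\iota(q,\ii u/L)$ and $\sum_j|c_{\iota,j}|\le C$. The averages $\bar c_j=\sum_\iota\pi_\iota c_{\iota,j}$ sum to $1$, by the choice of $q$. By \eqref{l1}, the tails $\omega_l=\sum_{j>l}\bar c_j$ satisfy $|\omega_l|\le CL^{-2}$ for $1\le l<k$. Hence $\omega:=1+\sum_l\omega_l\to1$. Define
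\[
A_n=\frac1\omega\Big(W_n+\sum_{l=1}^{k-1}\omega_lW_{n-l}\Big),\qquad
B_n=\sum_{l=0}^{k-2}e^{-l/k}|W_{n-l}-W_{n-l-1}| .
\]
The weights in $A_n$ sum to one and have bounded absolute sum, so
\begin{equation}\label{osc}
|W_{n-j}-A_n|\le CB_n\qquad(0\le j<k).
\end{equation}

Write $(A,B)$ for the values at time $n-1$, and $(A',B')$ for those at time $n$ when formula $\iota$ is used. Let $\Delta_\iota=\omega^{-1}\sum_j(c_{\iota,j}-\bar c_j)W_{n-j}$. Summation by parts gives
\[
W_n-W_{n-1}+\sum_{l=1}^{k-1}\omega_l(W_{n-l}-W_{n-l-1})=\omega\Delta_\iota .
\]
Also $B'\le e^{-1/k}B+|W_n-W_{n-1}|$, and $e^{-1/k}+CL^{-2}\le1-1/(2k)$ for large $L$. Therefore
\begin{equation}\label{AB}
A'=A+\Delta_\iota,\qquad B'\le\Big(1-\frac1{2k}\Big)B+2|\Delta_\iota|,\qquad\sum_\iota\pi_\iota\Delta_\iota=0 .
\end{equation}
From \eqref{kickvalue}, \eqref{osc} and the last identity in \eqref{AB},
\begin{equation}\label{Delta}
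|\Delta_\iota-g_\iota A|\le CB+o(1)\gamma|A|\quad(\iota\ge1),\qquad|\Delta_0|\le CL^{-2}(\gamma|A|+B).
\end{equation}

\paragraph{Step 5: a one-step inequality.}
Let $V=(|A|^2+\kappa B^2)^{r/2}$, and define $V'$ likewise. We claim that for every $\eta>0$ there is $\kappa\in(0,1)$ such that, for all large $L$,
\begin{equation}\label{lyap}
\E V'\le\Big(1+L^{-2}\sum_{\iota\ge1}w_\iota D_r(g_\iota)+L^{-2}\Big(1+\sum_{\iota\ge1}w_\iota\Big)\eta\gamma^2\Big)V .
\end{equation}
The expectation is over $I_n$. The claim holds for every $r>0$ and does not use admissibility.

By homogeneity assume $V=1$, so that $|A|\le1$ and $\kappa B^2\le1$. Constants $C$ are independent of $\kappa$, constants $C_\kappa$ may depend on it, and limits are taken with $\kappa$ fixed. We use the elementary bound
\begin{equation}\label{taylor}
(1+x)^{r/2}\le1+rx/2+O(x^2)\qquad\text{on bounded subsets of }[-1,\infty).
\end{equation}

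\emph{The common formula, $\iota=0$.} By \eqref{AB} and convexity, $B'^2\le(1-\frac1{2k})B^2+8k|\Delta_0|^2$. Hence $|A'|^2+\kappa B'^2\le1+x$, where
\[
x=2\Re(\bar A\Delta_0)-\frac{\kappa B^2}{2k}+9k|\Delta_0|^2 .
\]
By \eqref{Delta} and $L\ll k\ll L^2$, both $k|\Delta_0|^2$ and $x^2$ are $o(L^{-2})(\gamma^2+B^2)$. So \eqref{taylor} yields
\begin{equation}\label{common}
V'\le1+r\Re(\bar A\Delta_0)-\frac{r\kappa B^2}{4k}+o(L^{-2})(\gamma^2+B^2).
\end{equation}

\emph{The rare formulas, $\iota\ge1$.} We show that, for small $\kappa$ and then large $L$,
\begin{equation}\label{rare}
V'\le1+r\Re(\bar A\Delta_\iota)+D_r(g_\iota)+\eta\gamma^2+C_\kappa B^2 .
\end{equation}
Put $\tilde g=\bar A\Delta_\iota$. Since $1-|A|^2=\kappa B^2$,
\[
|A'|^2+\kappa B'^2\le|1+\tilde g|^2+\Theta,\qquad\Theta:=\kappa\big(B'^2+B^2|\Delta_\iota|^2\big).
\]
Moreover $|\Delta_\iota|+B'\le C(\gamma+B)$. There are two cases.

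If $B\ge\sqrt\kappa\,\gamma$, then $|\tilde g|\le C_\kappa B$ and $\Theta\le C_\kappa B^2$. Thus \eqref{taylor} gives $V'\le1+r\Re\tilde g+C_\kappa B^2$. Since $|D_r(g_\iota)|\le C\gamma^2\le C_\kappa B^2$, inequality \eqref{rare} follows.

If $B<\sqrt\kappa\,\gamma$, then $\Theta\le C\kappa\gamma^2$, and \eqref{Delta} gives $|\tilde g-g_\iota|\le C\sqrt\kappa\,\gamma$ for large $L$. It suffices to show that
\[
\Psi(\tilde g,\Theta)-\Psi(g_\iota,0)\le\eta\gamma^2,\qquad\text{where }\Psi(g,\Theta)=(|1+g|^2+\Theta)^{r/2}-1-r\Re g .
\]
Choose $\gamma_0>0$, independent of $\kappa$, such that $|g_\iota|,|\tilde g|\le1/2$ when $\gamma\le\gamma_0$. For such $\gamma$ we have $\partial_\Theta\Psi=O(1)$ and $\nabla_g\Psi(g,0)=O(|g|)$ in the relevant region, so the difference is at most $C\sqrt\kappa\,\gamma^2$. For $\gamma>\gamma_0$, uniform continuity of $\Psi$ on compact sets makes the difference at most $\eta\gamma_0^2$ when $\kappa$ is small. This proves \eqref{rare}.

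Now average \eqref{common} and \eqref{rare}. The linear terms cancel by \eqref{AB}. The coefficient of $B^2$ is at most $C_\kappa L^{-2}-\pi_0r\kappa/(4k)$, which is negative for large $L$. This proves \eqref{lyap}.

\paragraph{Step 6: conclusion.}
The quantity $|q|^{-n}(|A_n|^2+\kappa B_n^2)^{1/2}$ is a norm of $(Z_n,\dots,Z_{n-k+1})$. This norm does not depend on $n$ and is continuous in $u$. We have $|q|^{-r}=\exp(rL^{-2}\Re\tau_L(\ii u))$ and $\gamma^2\le u_*^pu^{p+2}$. By \eqref{U2}, \eqref{root} and \eqref{lyap}, each step multiplies the expected $r$th power of this norm by at most
\[
\exp\Big(L^{-2}\big[rU_r(u)+(C\eta+o(1))u^{p+2}\big]\Big).
\]
By admissibility, this is at most $\exp(-cL^{-2}u^{p+2})$ if $\eta$ is small and $L$ is large. Once $L$ is fixed, the norms are uniformly equivalent to the Euclidean norm for $|u|\le u_*$. Together with \eqref{high}, applied to each vector of a basis, this proves (a).

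Since $U_2-U_r=O(u^{2p+2})$, we have $U_2(u)\le-cu^{p+2}$ on some interval $|u|\le u_0\le u_*$. The same argument with exponent $2$ on that interval proves (b), with $y_0=u_0/L$.

Finally, $\log\|\Pi_n(z)\|$ is subharmonic for each realisation, and hence so is $\log\E\|\Pi_n(z)\|^r$. The latter is bounded above on the left half-plane, because the entries of $M_\iota$ are bounded there. By (a) it is at most $\log C-cn\,H(z)$, where $H>0$ is the Poisson integral of $\min\{1,y^{p+2}\}$. This gives A-stability in $L^r$. It also shows that $\sum_n\|\Pi_n(z)\|^r$ has finite mean when $\Re z<0$, which completes (c). \qed

\section*{Appendix B -- Proof of Theorem \ref{main}}

By the Proposition, the existence statements in (i), (ii) and (iv) reduce to finding admissible designs. We may assume that $p$ is even.

\paragraph{Part (i).}
We argue by convex duality, which \citet{nemeth} use for a different existence problem for multistep methods. Fix $0<r<1$, take $a_\iota=1$ and $b_\iota=0$, and regard all filters as functions of $v=e^{-s}$. Let $\mathcal G$ be the space of real rational functions of $v$ with no pole in $|v|\le1$ and a zero of order at least $p+1$ at $v=1$. Fix a real polynomial $\psi_0(v)$ such that $s^2/2+\psi_0(e^{-s})$ is flat. Any $\psi\in\psi_0+\mathcal G$, any finite list of $g_\iota\in\mathcal G$ and any positive weights then form a design.

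For $u\in[0,\pi]$ put $v=e^{-\ii u}$ and $\sigma=|1-v|$, so that $(1-v)^2=-v\sigma^2$. The function $\Re\phi$ is even and analytic in $u$, and is $O(u^{p+1})$. As $p$ is even, it is $O(u^{p+2})$. Also $D_r(g_\iota)=O(u^{2p+2})$. So $U_r/\sigma^{p+2}$ extends continuously to $[0,\pi]$. As the design varies, these functions form a convex set $\mathcal K\subset C[0,\pi]$.

It suffices to find a strictly negative function in $\mathcal K$. Indeed, $U_r(u)+u^2/2$ is even and $2\pi$-periodic, so negativity on $(0,\pi]$ and $U_r(0)=0$ imply negativity for $|u|>\pi$.

Suppose there is no such function. By the Hahn--Banach theorem, there is a probability measure $\mu$ on $[0,\pi]$ giving every element of $\mathcal K$ a non-negative integral. We may scale $\psi-\psi_0$ by any real number, scale a weight by any positive number, or take the list of $g_\iota$ to be empty. Hence, for every $g\in\mathcal G$,
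\begin{equation}\label{dual}
\int\frac{\Re g}{\sigma^{p+2}}\dd\mu=0,\qquad
\int\frac{D_r(g)}{\sigma^{p+2}}\dd\mu\ge0,\qquad
\int\frac{-u^2/2+\Re\psi_0}{\sigma^{p+2}}\dd\mu\ge0 .
\end{equation}
Take $g=v^n(1-v)^{p+2}$, with $n\ge0$, in the first relation. This gives $\int\cos(ju)\dd\mu=0$ for all $j>p/2$. Thus $\mu$ has a density that is a cosine polynomial of degree at most $p/2$, or equivalently a polynomial of that degree in $\sigma^2$. Consequently
\[
\sigma^{-p-2}\dd\mu=\nu(u)\dd u,\qquad\nu=\sum_{j=1}^J\nu_j\sigma^{-2j},
\]
for some $J\ge1$ with $\nu_J\ne0$. Since $\nu\ge0$ near $u=0$, we have $\nu_J>0$.

Suppose that $J=1$. The polynomial $\psi_0$ is divisible by $(1-v)^2$, so $\psi_0/\sigma^2$ is a real polynomial in $v$ without constant term. Its real part has integral zero over $[0,\pi]$. The third integral in \eqref{dual} is then $-\frac12\int u^2\nu\dd u<0$, a contradiction.

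Suppose that $J\ge2$. For $\varepsilon>0$ define $g_\varepsilon\in\mathcal G$ by
\[
g_\varepsilon(v)=(-1)^{J-1}\Big(\frac{1-v}\varepsilon\Big)^{2J-2}\Big(\frac{1-v}{1-v+\varepsilon^2}\Big)^{p+1}.
\]
Substitute $u=\varepsilon y$. Since $\Re(1-v)\ge0$, we have $|g_\varepsilon|\le y^{2J-2}$. For each $y>0$, $g_\varepsilon\to y^{2J-2}$ as $\varepsilon\to0$. Also $\nu(u)\le Cu^{-2J}$ and $|D_r(g)|\le C\min\{|g|,|g|^2\}$. Dominated convergence, with majorant $C\min\{y^{-2},y^{2J-4}\}$, gives
\[
\varepsilon^{2J-1}\int_0^\pi D_r(g_\varepsilon)\,\nu\dd u\longrightarrow\nu_J\int_0^\infty\frac{(1+y^{2J-2})^r-1-ry^{2J-2}}{y^{2J}}\dd y .
\]
The limit is negative because $t\mapsto t^r$ is strictly concave. This contradicts the second relation in \eqref{dual}, and proves (i).

\paragraph{Part (iv).}
Take the design just obtained for $r=1/2$. We may assume $\ell\ge1$, by including $g_1=0$ if necessary. Strict negativity in $C[0,\pi]$ is an open condition, so we may also assume that $w_\iota=n_\iota w$ with $w>0$ and positive integers $n_\iota$. Put $n=\sum n_\iota$, $r'=r/n$ and $1+g=\prod_\iota(1+g_\iota)^{n_\iota}$. Then $g\in\mathcal G$. The inequality of arithmetic and geometric means gives
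\[
\frac w{r'}\big(|1+g|^{r'}-1\big)\le\frac1r\sum_\iota w_\iota\big(|1+g_\iota|^r-1\big).
\]
By \eqref{U1}, the design consisting of $\psi$ and the single pair $(w,g)$ is $r'$-admissible. It yields two formulas, both with implicit coefficient $1$.

\paragraph{Part (ii), attainment.}
Let $p=2m$ and
\[
\phi(s)=\frac{s^2}2\Big(1-\frac1{(1+s)^2}\Big)\prod_{\iota=1}^{m-1}\frac{s^2}{s^2-\iota^2}.
\]
This function is flat, and
\[
\Re\phi(\ii u)=-\frac{u^4(u^2+3)}{2(1+u^2)^2}\prod_{\iota=1}^{m-1}\frac{u^2}{u^2+\iota^2}\le-c\min\{1,u^{p+2}\}.
\]
Moreover $\phi-s^2/2$ is bounded at infinity, and its only poles in $\Re s\ge0$ are simple poles at $s=1,\dots,m-1$. Write the principal part at $s=\iota$ as $\hat a_\iota/(1-s/\iota)$, and put
\[
\hat g_\iota(s)=\frac{\hat a_\iota}{1-s/\iota}\Big(\frac{2s}{s+\iota}\Big)^{p+1},\qquad\psi=\phi-\frac{s^2}2-\sum_{\iota=1}^{m-1}\hat g_\iota .
\]
Each $\hat g_\iota$ is flat and differs from that principal part by a filter. So $\psi$ is a filter and $s^2/2+\psi$ is flat. For any $w>0$, the choice $w_\iota=w$, $g_\iota=\hat g_\iota/w$ is therefore a design with $b_\iota=1/\iota$ and with the given $\phi$.

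We have $|\hat g_\iota(\ii u)|\le C\min\{1,|u|^{p+1}\}$, and $D_r(g)\le C|g|^2$ for $|g|\le1/2$. For large $w$, \eqref{U2} gives
\[
U_r(u)\le\Re\phi(\ii u)+Cw^{-1}\min\{1,u^{2p+2}\}.
\]
The design is thus $r$-admissible when $w$ is large enough. It yields $m$ formulas of order $2m$.

\paragraph{Part (ii), the barrier.}
We use the Daniel--Moore theorem in the following form (\citealp{whn}; \citealp[Section V.4]{hw}).

\emph{Let $Q(\zeta,z)$ be an irreducible polynomial with real coefficients, of degree at most $m$ in $z$, with $\partial_\zeta Q(1,0)\ne0$. Suppose that for every $z$ with $\Re z\le0$ its leading coefficient in $\zeta$ is non-zero, its roots satisfy $|\zeta|\le1$, and those of modulus one are simple. If $Q(e^z,z)=O(z^{p+1})$, then $p\le2m$.}

Consider an integrator of order $p\ge1$ that is A-stable in $L^r$, with $r\ge1$. By independence and Jensen's inequality, $(\E M_{I_1}(z))^n=\E\Pi_n(z)$ is bounded for $\Re z\le0$. The matrix $\E M_{I_1}(z)$ is the companion matrix of
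\[
\bar Q(\zeta,z)=\sum_\iota\pi_\iota\sum_{j=0}^k\frac{\alpha_{\iota,j}-z\beta_{\iota,j}}{1-\beta_\iota z}\,\zeta^{k-j}=:\sum_{j=0}^k\bar Q_j(z)\zeta^{k-j},
\]
which therefore satisfies the root condition above. In particular, $\zeta=1$ is a simple root at $z=0$. Multiply $\bar Q$ by the $m$ distinct factors $1-\beta_\iota z$ to obtain a polynomial of degree at most $m$ in $z$. Exactly one of its irreducible factors vanishes at $(1,0)$. That factor may be taken to be real, and it satisfies the hypotheses of the theorem. Hence $\bar Q(e^z,z)$ has a zero of exact order $p'+1$ at $0$ for some $p'\le2m$. Since every formula has order $p$, we conclude that $p\le p'\le2m$.

For the statement about bias following Theorem \ref{main}, take $x(t)=e^{-t}$ and $e_n=\E Z_n-x(t_n)$. Then
\[
\sum_j\bar Q_j(-h)e_{n-j}=-\bar Q(e^{-h},-h)\,x(t_{n-k}).
\]
Sum over all $n\ge1$ with $t_n\le1$. The right-hand sum has modulus at least $ch^{p'}$ for small $h$. The left-hand sum is $O(\max_n|e_n|)$, because $\sum_j\bar Q_j(-h)=O(h)$. Thus $\max_n|e_n|\ge ch^{2m}$.

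\paragraph{Part (iii).}
Each formula is drawn $n$ times in succession with positive probability. So A-stability in $L^\infty$ makes each formula A-stable by itself, and its order is at most two by (ii) with $m=1$. The trapezoidal rule attains this bound. \qed

\section*{Appendix C -- Proof of Theorem \ref{stiff}}

Here the integrator is fixed, and constants depend only on it, $r$, $K$ and $t_*$. Let $N\le t_*/h$ be the last step, and let $\mathcal F_n$ be generated by $(I_j,\xi_j)_{j\le n}$. Put $\rho=\min\{r,1\}$ and $\mom V=(\E\|V\|^r)^{\rho/r}$. This quantity is subadditive and homogeneous of degree $\rho$.

\paragraph{A bound uniform over high frequencies.}
With $y_0$ as in part (b) of the Proposition, we first show that
\begin{equation}\label{sup}
\E\sup_{|y|\ge y_0}\|\Pi_n(\ii y)\|^r\le Ce^{-cn}.
\end{equation}
The set $\{\ii y:|y|\ge y_0\}\cup\{\infty\}$ is compact in the Riemann sphere, and the $M_\iota$ are analytic near it. By part (a), there is $n_0$ with $\E\|\Pi_{n_0}\|^r\le1/4$ on this set. By continuity, $\E\|\Pi_{n_0}\|^r\le1/2$ on a compact neighbourhood of it. Independence and submultiplicativity give $\E\|\Pi_n\|^r\le Ce^{-cn}$ on that neighbourhood. Since $\|\Pi_n\|^r$ is subharmonic, its supremum on the set is at most a constant times its area integral, in the variable $1/z$, over the neighbourhood. Taking expectations proves \eqref{sup}.

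\paragraph{The error recursion.}
Dissipativity gives $\|(1-\beta_\iota h\mathsf A)^{-1}\|\le1$. So each step is uniquely solvable by contraction when $hK\max_\iota\beta_\iota<1$. The errors $e_n=Z_n-x(t_n)$ satisfy
\[
\sum_j(\alpha_{I_n,j}-\beta_{I_n,j}h\mathsf A)e_{n-j}=\delta_n+\xi_n ,
\]
where $\delta_n$ collects the differences of $f_0$ and the truncation error. Let $X_n=(e_n,\dots,e_{n-k+1})$. Taylor's theorem and the Lipschitz condition give $\|\delta_n\|\le Ch(\|e_n\|+\|X_{n-1}\|+h^p)$. Also $\|e_n\|\le C\|X_{n-1}\|+\|\delta_n\|+\|\xi_n\|$. For small $h$ it follows that
\begin{equation}\label{defect}
\|\delta_n\|\le Ch\big(\|X_{n-1}\|+h^p+\|\xi_n\|\big).
\end{equation}
With $\mathbf e_1$ denoting insertion into the first block,
\begin{equation}\label{rec}
X_n=M_{I_n}(h\mathsf A)X_{n-1}+\mathbf e_1(1-\beta_{I_n}h\mathsf A)^{-1}(\delta_n+\xi_n).
\end{equation}

A strongly continuous contraction semigroup on a Hilbert space is the compression of a strongly continuous unitary group on a larger one \citep[Chapter I]{nagy}. Apply this to $e^{th\mathsf A}$, and then use the spectral theorem. We obtain a space $L^2(\mu)$ containing $\mathbb C^d$ isometrically, and a real measurable function $y$, such that
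\[
G(h\mathsf A)v=P[G(\ii y)v]\qquad(v\in\mathbb C^d).
\]
Here $P$ is the orthogonal projection onto $\mathbb C^d$. The identity holds for every rational $G$ bounded on $\Re z\le0$, since such a function is an integral of $e^{tz}$, $t\ge0$, against a finite measure.

Define $\tilde X_n$ by \eqref{rec} with $\ii y$ in place of $h\mathsf A$, keeping the same $X_0$, $\delta_n$ and $\xi_n$. Variation of constants shows that $X_n=P\tilde X_n$. Write $\tilde X_n=R_n+\Xi_n+S_n$. Here $R_n$ is the part supported on $|y|>y_0$. The term $\Xi_n$ is the response on $|y|\le y_0$ to the $\xi_j$ alone, with $\Xi_0=0$. The term $S_n$ is the response there to $X_0$ and the $\delta_j$. Then
\begin{equation}\label{split}
\|X_n\|\le\|R_n\|+\|\Xi_n\|+\|S_n\| .
\end{equation}

\paragraph{Low frequencies.}
On functions supported in $|y|\le y_0$, the norm $\|S\|_*=(\int N_y(S)^2\dd\mu)^{1/2}$ is equivalent to the usual one. By part (b), a step does not increase it in mean square. Conditionally on all the $I_j$, the contributions of different $\xi_j$ to $\Xi_n$ are orthogonal. Hence
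\[
\E\|\Xi_n\|^2\le CNh^{2p+1}\le Ch^{2p}.
\]
Put $Y_n=\|S_n\|_*+h^p$. By \eqref{defect}, \eqref{split} and the conditional Minkowski inequality,
\begin{equation}\label{slow0}
\E[Y_n^2\mid\mathcal F_{n-1}]^{1/2}\le(1+K_2h)Y_{n-1}+K_2h\|\Xi_{n-1}\|+K_2h\|R_{n-1}\|
\end{equation}
for some constant $K_2$. We deduce that there are $\tilde Y_n\ge Y_n$ with $\mom{\tilde Y_0}\le Ch^{p\rho}$ and
\begin{equation}\label{slow}
\mom{\tilde Y_n}\le(1+Ch)\mom{\tilde Y_{n-1}}+Ch^\rho\mom{R_{n-1}}.
\end{equation}
For $1<r\le2$, take $\tilde Y_n=Y_n$ and use $\mom{\Xi_{n-1}}\le Ch^p\le C\mom{Y_{n-1}}$. For $r\le1$, take
\[
\tilde Y_n=Y_n+K_2h\,\E\Big[\sum_{j=n}^N\|\Xi_j\|\ \Big|\ \mathcal F_n\Big].
\]
Then \eqref{slow0} gives $\E[\tilde Y_n\mid\mathcal F_{n-1}]\le(1+K_2h)\tilde Y_{n-1}+K_2h\|R_{n-1}\|$. Now \eqref{slow} follows from the concavity and subadditivity of $t\mapsto t^r$.

\paragraph{High frequencies and conclusion.}
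The propagator from step $j$ to step $n$ is independent of $\mathcal F_j$. So variation of constants, together with \eqref{sup}, \eqref{defect} and \eqref{split}, gives
\begin{equation}\label{fast}
\mom{R_n}\le Ch^{p\rho}\big(e^{-cn}+h^{\rho/2}\big)+Ch^\rho\sum_{j<n}e^{-c(n-j)}\big(\mom{\tilde Y_j}+\mom{R_j}\big).
\end{equation}
Sum this inequality over the steps before $n$, and absorb the terms $\mom{R_j}$ on the right, which is possible for small $h$. This yields
\[
\sum_{j<n}\mom{R_j}\le Ch^{p\rho}\big(1+h^{\rho/2-1}\big)+Ch^\rho\sum_{j<n}\mom{\tilde Y_j}.
\]
Inserting this into the sum of the inequalities \eqref{slow}, we obtain
\[
\mom{\tilde Y_n}\le Ch^{p\rho}\big(1+h^{3\rho/2-1}\big)+C\big(h+h^{2\rho}\big)\sum_{j<n}\mom{\tilde Y_j}.
\]
Since $\rho\ge2/3$, Gr\"onwall's inequality gives $\max_{n\le N}\mom{\tilde Y_n}\le Ch^{p\rho}$. Taking the maximum in \eqref{fast} then gives the same bound for $\mom{R_n}$. By \eqref{split}, $\mom{X_n}\le Ch^{p\rho}$, which is the claimed estimate.

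If $\mathsf A=0$ we may take $y=0$, so that $R_n=0$. The argument with $r=2$ then uses only part (b) of the Proposition, which holds whatever the exponent of the design. \qed

\end{document}
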